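# Windowed Ridge-Regularized Hotelling Dating for Functional Data: Fractional Rates under One-Dependent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge-regularized Hotelling scans date a functional mean change with the same long-run covariance weights that they use to detect it. We ask whether these weights capture the information about the date, and show that the loss can be polynomial. For every $H\in(1/2,1)$ we construct smooth, one-dependent Gaussian errors whose spectral density operator is injective at every frequency, and under which a jump of size $s_n$ has optimal dating error of order $s_n^{-1/H}$. Scans over a fixed ridge grid, and all estimators based on one deterministic projection of the curves, have error of order at least $s_n^{-2}$. A ridge Hotelling statistic applied to a whole window of curves attains the optimal rate without knowledge of the jump, the error law or $H$. Its rescaled error converges to the maximizer of a fractional Brownian motion with drift, and its pseudo-posterior merges with the posterior of an oracle. These results hold to within a logarithmic factor of $s_n=n^{-1/2}$, where consistent dating becomes impossible. The same estimator matches the oracle up to logarithmic factors throughout a class of functional moving averages that includes unit roots.

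## 1 Introduction

A functional time series records one curve per period, such as a year of temperatures or a day of prices; see Horváth and Kokoszka (2012). Once a change in the mean curve has been detected, one wants to know when it happened.

Aue et al. (2009) studied break dates for independent curves, and Aston and Kirch (2012) allowed dependence. Aue, Rice and Sönmez (2018) proved that the fully functional CUSUM dates a shrinking jump $\delta_n$ with error of order $\|\delta_n\|^{-2}$, and that the limit is the maximizer of a Brownian motion with drift. Localization theory has since been extended to multiple changes by Kutta, Dette and Wang (2025) and to high-dimensional functional series by Bücher and Decker (2026). The order $\|\delta_n\|^{-2}$ is optimal for independent scalar Gaussian errors (Verzelen et al., 2023). That lower bound does not say what is possible under a given dependent error law.

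Covariance weighting is the natural way to exploit the error law. Kirch, Ranošová and Wendler (2026) weight the functional CUSUM by a ridge inverse of the long-run covariance. Zhao and Feng (2026) scan over a grid of such ridges and estimate the date from the scan with the smallest $p$-value. They prove consistency in their Theorem 3.6 and report large gains in dating accuracy in simulations. The long-run covariance, however, describes the errors at frequency zero only. This raises the question studied here: does long-run whitening give the right dating rate, at least when the errors have short memory?

In finite dimension, with a nonsingular spectral density, the answer is yes, in line with the efficiency theory of Grenander and Rosenblatt (1957). Likelihood methods for the date have been studied by Ibragimov and Has'minskii (1981), Ritov (1990), Shiohama, Taniguchi and Puri (2003) and Chan et al. (2021). Keshavarz, Scott and Nguyen (2018) treat the corresponding detection problem. Other rates are known when the spectrum degenerates at zero. Examples are fractional errors (Horváth and Kokoszka, 1997; Kuan and Hsu, 1998) and overdifferenced errors, for which a level shift becomes a trend break after summation (Perron and Zhu, 2005). Infinite dimension also permits near-perfect classification when a Mahalanobis norm diverges (Delaigle and Hall, 2012). In our main example the errors are one-dependent, the spectral density is injective, and the jump has finite long-run Mahalanobis norm. The answer is nevertheless no.

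We obtain four results. First, a ridge Hotelling statistic for a window of consecutive curves reproduces its known-parameter counterpart under explicit conditions on a stationary Gaussian error process. The window covariance is estimated with relative accuracy, so the ridge can be extremely small. Second, for a class of first-order moving averages, one choice of tuning constants matches the oracle up to logarithmic factors. Third, this class contains models with optimal rate $\|\delta_n\|^{-1/H}$ for every $H\in(1/2,1)$, and in them the procedure is asymptotically efficient. Fourth, in those models static weighting cannot improve on $\|\delta_n\|^{-2}$. To our knowledge, neither these rates under short memory nor their adaptive attainment has been established before.

Several devices are borrowed. Inverting a sample covariance of space–time windows is standard in array processing (Reed, Mallett and Brennan, 1974). Tapered means for spectra that are small near zero appear in Adenstedt (1974). We bound a sample Toeplitz matrix by its symbol as Xiao and Wu (2012) do. Our construction applies the aggregation idea of Granger (1980) to the inverse of the error filter.

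Section 2 defines the information about the date and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 Model and methodology

Let $\mathcal H=L^2[0,1]$. Norms and inner products in $\mathcal H$ and its powers are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The subscripts op, HS and 1 indicate operator, Hilbert–Schmidt and trace norms, and $\|x\|_A^2=\langle x,Ax\rangle$. The sequence equal to $f\in\mathcal H$ on an index set $J$ and zero elsewhere is $f\mathbf 1_J$. Positive constants $c,C$ do not depend on $n$, and $\Phi$ is the standard normal distribution function.

We observe the complete curves
$$
X_i=\mu+\delta_n\mathbf 1(i>\tau)+e_i,\qquad i=1,\dots,n. \tag{2.1}
$$
The date $\tau=\tau_n$ lies in $\mathcal K_n=\{\lceil\epsilon n\rceil,\dots,\lfloor(1-\epsilon)n\rfloor\}$ for a fixed $\epsilon\in(0,1/2)$. Except in lower bounds that maximize over $\tau$, we assume $\tau_n/n\to\vartheta\in(\epsilon,1-\epsilon)$. The errors are centered, stationary and Gaussian. Put
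$$
\mathcal C_u=E(e_u\otimes e_0),\qquad F(\omega)=\sum_{u\in\mathbb Z}\mathcal C_ue^{-\mathrm iu\omega},\qquad \Omega=F(0),
$$
and let $\Sigma_m$ be the covariance operator of $(e_1,\dots,e_m)$ on $\mathcal H^m$.

### 2.1 Information about the date

Let $\mathbf m_k\in\mathcal H^n$ be the mean of the sample when the date is $k$. The information separating two dates is
$$
\mathcal I_n(k,k')=\sup_{\mathbf f\in\mathcal H^n}\{2\langle\mathbf f,\mathbf m_k-\mathbf m_{k'}\rangle-\langle\mathbf f,\Sigma_n\mathbf f\rangle\}. \tag{2.2}
$$
When it is finite, the Cameron–Martin theorem (Bogachev, 1998, Section 2.4) gives the log-likelihood ratio in the form $Z-\mathcal I_n/2$, with $Z\sim N(0,\mathcal I_n)$. Hence every estimator $\tilde\tau$ satisfies
$$
\max_{\tau\in\{k,k'\}}P_\tau\{|\tilde\tau-\tau|\ge|k-k'|/2\}\ge\Phi\{-\mathcal I_n(k,k')^{1/2}/2\}. \tag{2.3}
$$
This includes an *oracle* that knows $\mu$, $\delta_n$ and the error law. We write $\pi^*$ for the oracle's posterior under the uniform prior on $\mathcal K_n$.

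Let $D_k(\omega)=|\sum_{u=0}^{k-1}e^{\mathrm iu\omega}|^2$. Applying Parseval's identity in (2.2) and maximizing at each frequency gives
$$
\mathcal I_n(\tau+k,\tau)\le\frac1{2\pi}\int_{-\pi}^{\pi}D_k(\omega)\,\|F(\omega)^{-1/2}\delta_n\|^2\,d\omega .
$$
If $F$ is a continuous nonsingular matrix, the right side is $O(k\|\delta_n\|^2)$, and (2.3) gives the classical rate. An injective operator on $\mathcal H$ need not obey this bound.

### 2.2 Static ridge scans

Let $\widehat\Delta_k$ be the difference between the sample means after and up to time $k$. For a possibly random nonnegative operator $A_n$, define
$$
V_n(k)=\frac{k(n-k)}n\|\widehat\Delta_k\|_{A_n}^2,\qquad \widehat\tau(A_n)=\operatorname*{arg\,max}_{k\in\mathcal K_n}V_n(k). \tag{2.4}
$$
With exact Fourier coefficients, the scan of Zhao and Feng (2026) has this form. Its weight is the compression of $\{\widehat\Omega+a\operatorname{tr}(\widehat\Omega)\mathrm{Id}\}^{-1}$ to a growing Fourier subspace. Under their conditions, $\|A_n\|_{\rm op}=O_P(1)$ and $A_nf\to_P\{\Omega+a\operatorname{tr}(\Omega)\mathrm{Id}\}^{-1}f$ for each $f$.

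### 2.3 Windowed ridge statistic

Choose an integer $b$, a window length $L=4b$ and a ridge $\rho\in(0,1]$. Put $N=\lfloor\epsilon n/2\rfloor$ and $M=N-L+1$, and define the parabolic weights
$$
\varpi_i=\frac{6i(N+1-i)}{N(N+1)(N+2)},\qquad 0\le i\le N+1.
$$

**Algorithm 2.1 (Windowed ridge Hotelling dating).**

1. From the two ends of the sample, compute
$$
\widehat\mu_-=\sum_{i=1}^N\varpi_iX_i,\qquad \widehat\mu_+=\sum_{i=1}^N\varpi_iX_{n-N+i},\qquad \widehat\Sigma=\frac1M\sum_{t=0}^{M-1}\mathbf Y_t\otimes\mathbf Y_t,
$$
where $\mathbf Y_t=(X_{t+i}-\widehat\mu_-)_{i=1}^L\in\mathcal H^L$.

2. Among the multiples $t$ of $b$ in $[2b,n-2b]$, let $\widehat t$ maximize the norm of the difference between the sample means over $(t,t+b]$ and $(t-b,t]$. Set $W=(\widehat t-2b,\widehat t+2b]\cap\mathbb Z$.

3. For $k\in W$, compute
$$
\widehat U(k)=\big\|\{X_i-\widehat\mu_-\mathbf 1(i\le k)-\widehat\mu_+\mathbf 1(i>k)\}_{i\in W}\big\|^2_{(\widehat\Sigma+\rho\,\mathrm{Id})^{-1}} .
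$$
Return the smallest minimizer $\widehat\tau$ and the distribution $\widehat\pi(k)\propto\exp\{-\widehat U(k)/2\}$ on $W$.

Let $U^\circ$ and $\pi^\circ$ be the same quantities computed on $W$ with the true means and with $R=(\Sigma_L+\rho\,\mathrm{Id})^{-1}$. For $k,k',\tau\in W$, put
$$
\widehat\ell(k)=\tfrac12\{\widehat U(\tau)-\widehat U(k)\},\qquad \ell^\circ(k)=\tfrac12\{U^\circ(\tau)-U^\circ(k)\},\qquad \mathcal I_W(k,k')=\|(\mathbf m_k-\mathbf m_{k'})|_W\|_R^2 .
$$
Restricting the supremum in (2.2) to sequences supported on $W$ shows that $\mathcal I_W\le\mathcal I_n$.

## 3 Main theoretical results

The general result uses two assumptions.

**Assumption 3.1 (Gaussian errors).** The errors are centered, stationary and Gaussian, and $\sum_u\|\mathcal C_u\|_1\le C$. Their law may depend on $n$.

Then $\|\Sigma_m\|_{\rm op}\le C$ for every $m$, so
$$
\mathcal I_n(k,k')\ge c|k-k'|\,\|\delta_n\|^2,\qquad \mathcal I_W(k,k')\ge c|k-k'|\,\|\delta_n\|^2 . \tag{3.1}
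$$
Let $\mathfrak t(d)$ be the sum of the eigenvalues of $\mathcal C_0$ beyond the $d$ largest. With $\bar e_-=\sum_{i=1}^N\varpi_ie_i$, put
$$
\mathfrak p(L)=E\|E(e_0\mid e_i,\ i<-L)\|^2,\qquad \Lambda_n=\max_{0\le k<L}E\|\bar e_-\mathbf 1_{(k,L]}\|_R^2 .
$$

**Assumption 3.2 (Window, ridge and jump).** We have $L\|\delta_n\|^2/\log n\to\infty$. For some integers $d=d_n\ge1$,
$$
\eta_n:=d\Big(\frac{L\log n}n\Big)^{1/2}+L\Big[\frac{d\{\mathfrak t(d)+\mathfrak p(L)\}}\rho\Big]^{1/2}+(\Lambda_n\log n)^{1/2}=o(1/\log n).
$$

The three terms account for covariance estimation, finite approximation of the errors, and estimation of the two means. The algorithm does not use $d$. One always has $\Lambda_n\le CL/(n\rho)$. Gaussian errors that satisfy Assumption 3.1 of Zhao and Feng (2026) have $\mathfrak t(d)=O(d^{-5})$ and $\mathfrak p(L)=O(L^{-4})$. For all such errors, $L\asymp d\asymp n^{1/4}$ and $\rho=n^{-1/8}$ meet the condition on $\eta_n$. In the next class the window can be nearly as long as the sample.

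**Assumption 3.3 (Moving-average class).** The errors are
$$
e_i=\zeta_i-\Theta\zeta_{i-1},\qquad \zeta_i\ \text{independent } N(0,Q),\qquad \|\Theta\|_{\rm op}\le1,\qquad \Theta Q=Q\Theta .
$$
The operator $Q$ is injective, with ordered eigenvalues $q_j\le C\exp(-cj^{1/3})$. The jump is $\delta_n=Qg_n$, where $\|g_n\|\le C$ and $n\|\delta_n\|^2/\log^{11}n\to\infty$. The tuning constants are
$$
b=\lceil n/\log^{10}n\rceil,\qquad \rho=n^{-8}. \tag{3.2}
$$

The choice (3.2) does not involve $Q$, $\Theta$ or $\delta_n$. The class contains independent errors, and it allows unit roots at any frequency.

### 3.1 Likelihood approximation and near-oracle localization

**Theorem 3.1 (Likelihood approximation).** Under Assumptions 3.1 and 3.2, $P(|\widehat t-\tau|<b)\to1$, and on this event
$$
\max_{k\in W}\frac{|\widehat\ell(k)-\ell^\circ(k)|}{\log n+\mathcal I_W(k,\tau)}=O_P(\eta_n). \tag{3.3}
$$
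Consequently,
$$
\sum_k|\widehat\pi(k)-\pi^\circ(k)|\to_P0,\qquad P\{\mathcal I_W(\widehat\tau,\tau)\le100\log n\}\to1. \tag{3.4}
$$

The next theorem compares the estimator with the oracle, which uses the whole sample and no ridge.

**Theorem 3.2 (Near-oracle localization).** Under Assumption 3.3, the conclusions of Theorem 3.1 hold, and
$$
P\{\mathcal I_n(\widehat\tau,\tau)\le C\log^{11}n\}\to1 .
$$

By (2.3), the oracle cannot reliably separate dates with $\mathcal I_n\le1$. The information is quadratic in the jump. Thus, at the cost of a logarithmic factor in the jump size, $\widehat\tau$ excludes every date that the oracle can exclude.

### 3.2 Fractional rates and the cost of static weights

Let $B_H$ be two-sided fractional Brownian motion, with $B_H(0)=0$ and $E\{B_H(t)-B_H(t')\}^2=|t-t'|^{2H}$.

**Theorem 3.3 (Fractional rate and efficiency).** For every $H\in(1/2,1)$ there are fixed operators $Q,\Theta$ as in Assumption 3.3 and a function $\delta=Qg$ with the following properties. The error curves and $\delta$ are infinitely differentiable, $F(\omega)$ is injective for every $\omega$, and $\|\Omega^{-1/2}\delta\|<\infty$. Moreover, let $\delta_n=s_n\delta$ with $s_n>0$,
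$$
s_n\to0,\qquad ns_n^2/\log^{13}n\to\infty, \tag{3.5}
$$
and put $k_n=s_n^{-1/H}$. With the tuning (3.2),
$$
\frac{\widehat\tau-\tau}{k_n}\ \Rightarrow\ \operatorname*{arg\,max}_{t\in\mathbb R}\Big\{B_H(t)-\frac{|t|^{2H}}2\Big\}, \tag{3.6}
$$
$$
\sum_k|\widehat\pi(k)-\pi^*(k)|\to_P0 . \tag{3.7}
$$
The rate is optimal, even among oracle estimators:
$$
\liminf_{n\to\infty}\ \inf_{\tilde\tau}\max_{\tau\in\mathcal K_n}P_\tau(|\tilde\tau-\tau|\ge k_n/2)\ge\Phi(-1/2). \tag{3.8}
$$

Statement (3.7) holds along every admissible sequence of dates, so it also holds on average over $\mathcal K_n$. For any losses with values in $[0,1]$, the Bayes rule computed from $\widehat\pi$ therefore has the oracle's Bayes risk up to $o(1)$.

The mechanism is as follows. Passing a jump through the inverse error filter produces slowly damped oscillations, and their phases record the date. The model has such oscillations at frequencies accumulating at zero. Their spectral peaks are so narrow that their total contribution to $\|\Omega^{-1/2}\delta\|^2$ is finite.

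**Theorem 3.4 (Static rules and the boundary).** The following hold in the model of Theorem 3.3.

(a) Assume (3.5). If $\|A_n\|_{\rm op}=O_P(1)$ and $A_n\delta\to_P\psi$ for a deterministic $\psi\ne0$, then
$$
\lim_{x\downarrow0}\limsup_{n\to\infty}P\{|\widehat\tau(A_n)-\tau|\le xs_n^{-2}\}=0 .
$$
The same holds for any data-dependent choice among finitely many such scans.

(b) Assume (3.5). Let $h_n\in\mathcal H$ be deterministic, possibly depending on the true jump and error law. For all large $n$, every estimator $\tilde\tau$ based on $\{\langle h_n,X_i\rangle\}_{i\le n}$ satisfies $\max_{\tau\in\mathcal K_n}P_\tau(|\tilde\tau-\tau|\ge s_n^{-2})\ge c$.

(c) If $ns_n^2=O(1)$, no estimator of $\tau/n$ is consistent uniformly over $\mathcal K_n$.

Part (a) covers the estimator of Zhao and Feng (2026) described in Section 2.2. Part (b) covers projection on $(\Omega+a_n\mathrm{Id})^{-1}\delta$ for every ridge sequence $a_n>0$. Part (c) shows that the range (3.5) is sharp up to the logarithm.

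The transition at the boundary is abrupt. At $s_n=n^{-1/2}$ every estimator has worst-case error of order $n$. At $s_n=n^{-1/2}\log^7n$ the static scans still have error of order at least $n/\log^{14}n$, while $\widehat\tau-\tau=o_P(n^{1/(2H)})$. The exponent $1/(2H)$ can be arbitrarily close to $1/2$.

### 3.3 Exact dating of a vanishing jump

The same estimator also adapts to undamped oscillations, for which the spectral density is singular at some frequencies.

**Corollary 3.1 (Rotating errors).** Let $(\Theta f)(t)=f(t-\alpha\bmod1)$ with $\alpha=(\sqrt5-1)/2$. Let $Q$ be as in Assumption 3.3 and scalar on each Fourier sine–cosine plane. Take $\delta_n(t)=s_n\cos(2\pi t)$ with $0<s_n\le1$, and use (3.2). If $n^{1/3}s_n^2/\log^5n\to\infty$, then $P(\widehat\tau=\tau)\to1$. If $n^{1/3}s_n^2=O(1)$, no estimator has $\min_{\tau\in\mathcal K_n}P_\tau(\tilde\tau=\tau)\to1$.

## 4 Conclusion

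The long-run covariance calibrates a functional CUSUM, but it does not determine how accurately a change can be dated. Even under one-dependent errors the optimal exponent can be any number between one and two. Applying ridge regularization to the covariance of a window of curves recovers the missing information.

The results have several limits. They assume Gaussian errors and completely observed curves. The logarithmic exponents are not optimized, and (3.2) is an asymptotic prescription that we have not studied numerically. The fractional models are constructed examples, and we do not claim that they are typical of data. For ridges tending to zero, our lower bound concerns the projected series and not the full quadratic scan.

## Appendix A Auxiliary results for the main theorems

### A.1 Standard facts

- **(F1)** A nonzero centered Gaussian element $Y$ of a Hilbert space satisfies $P(\|Y\|^2>4xE\|Y\|^2)\le\sqrt2e^{-x}$. This follows from Jensen's inequality in the eigenbasis of its covariance.
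- **(F2)** For a standard normal vector $z$ and a real matrix $A$, we have $|z^\top Az-\operatorname{tr}A|\le C(\|A\|_{\rm HS}\sqrt x+\|A\|_{\rm op}x)$ with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013).
- **(F3)** By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree at most $2L$ is at most twice its maximum modulus over $16L$ equally spaced points.
- **(F4)** Continuous centered Gaussian processes with $Z(0)=0$ and $E\{Z(t)-Z(t')\}^2\le C|t-t'|^{2H}$ form a tight family on compact intervals, and $E\sup_{|t|\le x}|Z(t)|\le C'x^H$. These are Kolmogorov's criterion and Dudley's entropy bound.
- **(F5)** A continuous Gaussian process on $\mathbb R$ with nondegenerate increments almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6).

### A.2 Window covariance

The lemmas of this subsection hold under Assumptions 3.1 and 3.2. For a sequence of curves $(x_i)$, write $\mathbf x_t=(x_{t+1},\dots,x_{t+L})$. Put
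$$
\varrho_n^2=L\{\mathfrak t(d)+\mathfrak p(L)\}/\rho,\qquad\text{so that}\qquad \varrho_n\sqrt{Ld}\le\eta_n .
$$

**Lemma A.1 (Finite innovation approximation).** There are independent standard normal vectors $z_i$ of a common dimension at most $d$, and linear maps $\Psi_u$, such that $f_i=\sum_{u=0}^L\Psi_uz_{i-u}$ satisfies $E\|e_i-f_i\|^2\le\mathfrak t(d)+\mathfrak p(L)$. With $\boldsymbol\xi_t=(z_{t-L+1},\dots,z_{t+L})$, we have $R^{1/2}\mathbf f_t=\mathsf A\boldsymbol\xi_t$ for a deterministic $\mathsf A$. Moreover,
$$
\sup_{\|x\|=1}\big|\,\|\mathsf A^*x\|-\|R^{1/2}x\|_{\Sigma_L}\big|\le\varrho_n,\qquad \|\mathsf A\|_{\rm op}\le1+\varrho_n. \tag{A.1}
$$

**Lemma A.2 (Sliding windows of white noise).** The matrix $S=M^{-1}\sum_{t=0}^{M-1}\boldsymbol\xi_t\boldsymbol\xi_t^\top$ satisfies $\|S-\mathrm{Id}\|_{\rm op}=O_P(\eta_n)$.

Let $\bar e_+=\sum_{i=1}^N\varpi_ie_{n-N+i}$, and define
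$$
\mathsf K=R^{-1/2}(\widehat\Sigma+\rho\,\mathrm{Id})^{-1}R^{-1/2},\qquad \beta_k=R^{1/2}\{\bar e_-\mathbf 1_{(0,k]}+\bar e_+\mathbf 1_{(k,L]}\}.
$$
Let $\widehat\Sigma'$, $\mathsf K'$ and $\beta_k'$ be the same quantities with every $e_i$ replaced by $f_i$ and with $R$ unchanged.

**Lemma A.3 (Relative accuracy).**
$$
\|\mathsf K-\mathrm{Id}\|_{\rm op}+\max_k\|\beta_k\|=O_P(\eta_n),\qquad \|\mathsf K-\mathsf K'\|_{\rm op}+\max_k\|\beta_k-\beta_k'\|=O_P(\varrho_n).
$$

### A.3 Moving-average errors

**Lemma A.4 (Tuning).** Assumption 3.3 implies Assumptions 3.1 and 3.2.

Under Assumption 3.3, put $v_n=Q^{1/2}g_n$ and define
$$
y_i(k)=\sum_{u=1}^{i\wedge k}\Theta^{i-u}v_n,\qquad G_m(k)=\sum_{i=1}^m\|y_i(k)\|^2 .
$$
Thus $y(k)$ is the response of the inverse error filter to a jump that lasts $k$ periods. The norm $\|y_i(k)\|$ is nonincreasing for $i\ge k$. If $v_n=(\mathrm{Id}-\Theta)w_n$, then
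$$
y_i(k)=\Theta^{(i-k)_+}(\mathrm{Id}-\Theta^{i\wedge k})w_n,\qquad \|y_i(k)\|\le2\|w_n\|. \tag{A.2}
$$
Call a window *admissible* if its center is at distance less than $b$ from $\tau$.

**Lemma A.5 (Information bounds).** Under Assumption 3.3, $\mathcal I_n(k,k')\le G_n(|k-k'|)$ for all dates $k,k'$. If $W$ is admissible, $1\le|j|\le b/2$ and $m\le b$, then
$$
G_m(|j|)^{1/2}\le\{1+(2m/b)^{1/2}+n^{-1}\}\,\mathcal I_W(\tau+j,\tau)^{1/2}+Cn^{-1/2}. \tag{A.3}
$$

**Lemma A.6 (Fractional model).** For every $H\in(1/2,1)$ there are $Q$, $\Theta$ and $\delta=Qg$ with the regularity stated in Theorem 3.3, and with $\delta=Q^{1/2}(\mathrm{Id}-\Theta)w$ for some $w\in\mathcal H$. Write $G_m=s_n^2\Gamma_m$ for the jump $s_n\delta$. Then:

(a) $\Gamma_\infty(k)\le Ck^{2H}$ for all $k$, and $\Gamma_\infty(k)/k^{2H}\to1$ as $k\to\infty$.

(b) For $k\le m/2$ and $K\ge2$,
$$
\Gamma_\infty(k)-\Gamma_m(k)\le Ck^{2H}\exp\{-cm/(K^{2H}\log^2K)\}+Ck^2K^{2H-2}.
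$$

(c) If $K$ is a sufficiently large power of two, $K^{2H}\log^2K\le m$ and $k\le\min(m/2,K^3)$, then $\Gamma_m(k)\ge c(k\wedge K)^{2H}$.

## Appendix B Proofs for the windowed statistic

### B.1 Proof of Lemma A.1

Let $\Pi$ project on the first $d$ eigenfunctions of $\mathcal C_0$, and let $\mathcal F_i=\sigma(\Pi e_j:j\le i)$. The innovations $\Pi e_i-E(\Pi e_i\mid\mathcal F_{i-1})$ are independent and identically distributed Gaussian vectors. Standardize them on their support to obtain $z_i$.

By Gaussianity and stationarity,
$$
E(\Pi e_i\mid\mathcal F_{i-u})-E(\Pi e_i\mid\mathcal F_{i-u-1})=\Psi_uz_{i-u}
$$
for deterministic $\Psi_u$. Summing over $0\le u\le L$ gives
$$
e_i-f_i=(\mathrm{Id}-\Pi)e_i+E(\Pi e_i\mid\mathcal F_{i-L-1}).
$$
The two terms are orthogonal in $\mathcal H$. Their second moments are at most $\mathfrak t(d)$ and $\mathfrak p(L)$, respectively.

Since $\|R\|_{\rm op}\le1/\rho$, it follows that $E\|\mathbf e_t-\mathbf f_t\|_R^2\le\varrho_n^2$. The two quantities compared in (A.1) are the standard deviations of $\langle x,R^{1/2}\mathbf f_t\rangle$ and $\langle x,R^{1/2}\mathbf e_t\rangle$. Minkowski's inequality gives the first bound in (A.1). The second follows from $R^{1/2}\Sigma_LR^{1/2}\preceq\mathrm{Id}$. ∎

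### B.2 Proof of Lemma A.2

Assumption 3.2 gives $L\log n=o(n)$, so $M\asymp n$. Relabel the vectors that occur in $S$ as $z_1,\dots,z_{M'}$, where $M'=M+2L-1$. Extend this sequence by zero. Define $\tilde S$ like $S$, but summing over all shifts $t\in\mathbb Z$.

The matrix $\tilde S$ is block Toeplitz, with symbol
$$
\sigma(\omega)=\frac1M\sum_{|i-j|<2L}e^{-\mathrm i(i-j)\omega}z_iz_j^\top .
$$
Hence $\|\tilde S-\mathrm{Id}\|_{\rm op}\le\sup_\omega\|\sigma(\omega)-\mathrm{Id}\|_{\rm op}$.

We have $E\sigma(\omega)=(M'/M)\mathrm{Id}=\{1+O(L/n)\}\mathrm{Id}$. The real and imaginary parts of each entry of $\sigma(\omega)$ are Gaussian quadratic forms. Their matrices have Hilbert–Schmidt norm $O(\sqrt{L/n})$ and operator norm $O(L/n)$. Apply (F2) with $x=4\log n$, take a union bound over entries and grid points, and use (F3). This gives
$$
\|\tilde S-\mathrm{Id}\|_{\rm op}=O_P(d\sqrt{L\log n/n}).
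$$

The difference $\tilde S-S$ comes from the incomplete windows at the two ends. Those at the left end involve only $z_1,\dots,z_{2L-1}$. Set all other $z_i$ to zero and sum over all shifts. Parseval's identity then bounds the operator norm of their contribution by
$$
\frac1M\sup_\omega\Big\|\sum_{j=1}^{2L-1}z_je^{\mathrm ij\omega}\Big\|^2 .
$$
By (F1) and (F3), this is $O_P(dL\log n/n)=O_P(\eta_n)$. The right end is treated in the same way. ∎

### B.3 Proof of Lemma A.3

The vectors $\bar e_-$ and $\bar e_+$ have the same law, and $\mathbf 1_{(0,k]}=\mathbf 1_{(0,L]}-\mathbf 1_{(k,L]}$. By (F1) and a union bound, $\max_k\|\beta_k\|=O_P(\sqrt{\Lambda_n\log n})$. Let $\bar f_\pm$ be the corresponding weighted means of the $f_i$. Then
$$
\max_k\|\beta_k-\beta_k'\|\le(L/\rho)^{1/2}(\|\bar e_--\bar f_-\|+\|\bar e_+-\bar f_+\|)=O_P(\varrho_n).
$$

The first $N$ curves precede the change, so $R^{1/2}\mathbf Y_t=R^{1/2}\mathbf e_t-\beta_L$. The primed version of this vector is $\mathsf A\boldsymbol\xi_t-\beta_L'$. Apply Minkowski's inequality to the average over $t$. Uniformly over unit vectors $x$,
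$$
\|R^{1/2}x\|_{\widehat\Sigma}=\|R^{1/2}x\|_{\widehat\Sigma'}+O_P(\varrho_n),\qquad
\|R^{1/2}x\|_{\widehat\Sigma'}=\|\mathsf A^*x\|_S+O_P(\eta_n).
$$
By Lemma A.2 and (A.1), $\|\mathsf A^*x\|_S=\|R^{1/2}x\|_{\Sigma_L}+O_P(\eta_n)$. All these quantities are uniformly $O_P(1)$, so squaring gives
$$
\|R^{1/2}(\widehat\Sigma-\Sigma_L)R^{1/2}\|_{\rm op}=O_P(\eta_n),\qquad \|R^{1/2}(\widehat\Sigma-\widehat\Sigma')R^{1/2}\|_{\rm op}=O_P(\varrho_n).
$$
The remaining claims follow from $\mathsf K^{-1}=\mathrm{Id}+R^{1/2}(\widehat\Sigma-\Sigma_L)R^{1/2}$ and the resolvent identity. ∎

### B.4 Proof of Theorem 3.1

*The window.* The contrast in step 2 has mean $(1-|t-\tau|/b)_+\delta_n$. Its norm is at least $\|\delta_n\|/2$ for some candidate $t$, and it vanishes when $|t-\tau|\ge b$. By Assumption 3.1 and (F1), the noise in all the contrasts is
$$
O_P(\sqrt{\log n/b})=o_P(\|\delta_n\|).
$$
Thus $W$ is admissible with probability tending to one. At most two candidate windows are admissible, so it suffices to treat a deterministic admissible $W$. We index $\beta_k$ by the position of $k$ in $W$.

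*Expansion.* Put $x=R^{1/2}(e_i)_{i\in W}$ and $\Delta_k=R^{1/2}(\mathbf m_k-\mathbf m_\tau)|_W$, so that $\|\Delta_k\|^2=\mathcal I_W(k,\tau)$. Then
$$
\widehat U(k)=\|x-\Delta_k-\beta_k\|_{\mathsf K}^2,\qquad \ell^\circ(k)=\langle\Delta_k,x\rangle-\tfrac12\|\Delta_k\|^2 .
$$
Expand the square and use Lemma A.3. Uniformly in $k$,
$$
\widehat\ell(k)-\ell^\circ(k)=\langle h_k,x\rangle+O_P(\eta_n)(1+\|\Delta_k\|^2),\qquad h_k=(\mathsf K-\mathrm{Id})\Delta_k+\mathsf K(\beta_k-\beta_\tau).
$$
Define $h_k'$ in the same way from $\mathsf K'$ and $\beta_k'$. Again uniformly in $k$,
$$
\|h_k\|+\|h_k'\|=O_P(\eta_n)(1+\|\Delta_k\|),\qquad \|h_k-h_k'\|=O_P(\varrho_n)(1+\|\Delta_k\|).
$$

*The linear term.* Write $x=\mathsf A\boldsymbol\xi+r$, where $\boldsymbol\xi$ is the innovation vector for $W$ and $\|r\|=O_P(\varrho_n)$. The vector $\boldsymbol\xi$ involves only those $z_i$ with $|i-\tau|\le2L$. The $h_k'$ involve only those with $i\le N$ or $i>n-N-L$. For large $n$ the two are therefore independent. Now
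$$
\langle h_k,x\rangle=\langle h_k',\mathsf A\boldsymbol\xi\rangle+\langle h_k-h_k',\mathsf A\boldsymbol\xi\rangle+\langle h_k,r\rangle .
$$

Given the $h_k'$, the first term is centered normal with standard deviation at most $2\|h_k'\|$. By a union bound it is $O_P(\eta_n\sqrt{\log n})(1+\|\Delta_k\|)$, uniformly in $k$. Since $\|\mathsf A\boldsymbol\xi\|=O_P(\sqrt{Ld})$, the second term is $O_P(\eta_n)(1+\|\Delta_k\|)$, and so is the third. This proves (3.3).

*Consequences.* The variance of $\langle\Delta_k,x\rangle$ is at most $\|\Delta_k\|^2$. With probability tending to one, $\langle\Delta_k,x\rangle\le2\sqrt{\log n}\,\|\Delta_k\|$ for all $k$. Together with (3.3), this gives, with probability tending to one,
$$
\max\{\widehat\ell(k),\ell^\circ(k)\}\le-\|\Delta_k\|^2/4\le-25\log n\qquad\text{whenever }\|\Delta_k\|^2>100\log n .
$$
On the remaining dates, (3.3) gives $\max|\widehat\ell-\ell^\circ|=o_P(1)$. Since $\widehat\ell(\tau)=\ell^\circ(\tau)=0$, both parts of (3.4) follow. ∎

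## Appendix C Proofs for moving-average errors

Define $\mathsf T:\mathcal H^{L+1}\to\mathcal H^L$ by $(\mathsf Tx)_i=Q^{1/2}(x_i-\Theta x_{i-1})$, where $x=(x_0,\dots,x_L)$. Because $Q$ and $\Theta$ commute, $\Sigma_L=\mathsf T\mathsf T^*$. The ridge regression identity gives
$$
\|\mathbf s\|_R^2=\min_x\{\|x\|^2+\rho^{-1}\|\mathbf s-\mathsf Tx\|^2\}. \tag{C.1}
$$
Every spectral projection of $Q$ commutes with $\Theta$.

### C.1 Proof of Lemma A.4

Assumption 3.1 and the jump condition are immediate, and $\mathfrak p(L)=0$. Let $\Pi$ project on the eigenspaces of $Q$ with eigenvalue at least $n^{-13}$. Its rank is at most $d=\lceil C\log^3n\rceil$. Also
$$
\mathfrak t(d)\le E\|(\mathrm{Id}-\Pi)e_0\|^2\le2\sum_j\min(n^{-13},q_j)\le2n^{-12}\sum_jq_j^{1/13}\le Cn^{-12}.
$$

It remains to bound $\Lambda_n$. The vectors $z_i=Q^{-1/2}\Pi\zeta_i$ are standard normal in the range of $\Pi$. Summation by parts gives
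$$
Q^{-1/2}\Pi\bar e_-=(\mathrm{Id}-\Theta)\gamma+\Theta\gamma',\qquad \gamma=\sum_{i=1}^N\varpi_iz_i,\qquad \gamma'=\sum_{i=0}^N(\varpi_i-\varpi_{i+1})z_i .
$$
Here $E\|\gamma\|^2\le Cd/n$ and $E\|\gamma'\|^2\le Cd/n^3$. The second bound is the reason for using parabolic weights.

Set $x_i=0$ for $i\le k$, and $x_i=\sum_{u=0}^{i-k-1}\Theta^uQ^{-1/2}\Pi\bar e_-$ for $i>k$. Then $\mathsf Tx=\Pi\bar e_-\mathbf 1_{(k,L]}$ and $\|x_i\|\le2\|\gamma\|+L\|\gamma'\|$. By (C.1),
$$
\Lambda_n\le CLd/n+CLn^{-12}/\rho=O(\log^{-7}n).
$$
Substituting these bounds gives $\eta_n=O(\log^{-3/2}n)$. ∎

### C.2 Proof of Lemma A.5

Consider two dates $t_0$ and $t_0+k$, and put $\mathbf s=\delta_n\mathbf 1_{(t_0,t_0+k]}$. Let $\tilde y_i=0$ for $i\le t_0$ and $\tilde y_i=y_{i-t_0}(k)$ otherwise. Then $\mathsf T\tilde y=\mathbf s$. Taking $L=n$ in the definition of $\mathsf T$, the expression in (2.2) becomes, up to the sign of $\mathbf f$,
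$$
2\langle\mathsf T^*\mathbf f,\tilde y\rangle-\|\mathsf T^*\mathbf f\|^2\le\|\tilde y\|^2\le G_n(k).
$$
This proves the first claim.

For (A.3), label the window $1,\dots,L$. Let $t_0$ be the smaller of the two dates, and let $k=|j|$. Then $b/2\le t_0\le3b$. Put $\mathcal I=\|\mathbf s\|_R^2$, let $x$ attain the minimum in (C.1), and set $h=\tilde y-x$. Then
$$
\|x\|^2\le\mathcal I,\qquad \|\mathsf Th\|^2\le\rho\mathcal I .
$$

Let $\Pi$ now project on the eigenspaces of $Q$ with eigenvalue at least $n^{-4}$. Since $\Theta$ is a contraction,
$$
\|\Pi h_i\|\le\|\Pi h_{i-1}\|+n^2\|(\mathsf Th)_i\| .
$$
There is an index $i_0\le t_0$ with $\|h_{i_0}\|^2=\|x_{i_0}\|^2\le2\mathcal I/b$. Iterating from $i_0$ and using the Cauchy–Schwarz inequality gives, for all $i>t_0$,
$$
\|\Pi h_i\|\le(2\mathcal I/b)^{1/2}+n^2(L\rho\mathcal I)^{1/2}.
$$
Also $\|(\mathrm{Id}-\Pi)\tilde y_i\|\le k\|(\mathrm{Id}-\Pi)Q^{1/2}g_n\|\le C/n$.

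Now apply Minkowski's inequality to $\tilde y_i=\Pi x_i+\Pi h_i+(\mathrm{Id}-\Pi)\tilde y_i$ over $t_0<i\le t_0+m$. Since $n^2(mL\rho)^{1/2}\le1/n$, this yields (A.3). ∎

### C.3 Proof of Theorem 3.2

Theorem 3.1 applies by Lemma A.4. With probability tending to one, $W$ is admissible and $\mathcal I_W(\widehat\tau,\tau)\le100\log n$. On this event (3.1) gives $k:=|\widehat\tau-\tau|\le b/2$ for large $n$.

Suppose $k\ge1$. Then (A.3) with $m=b$ gives $G_b(k)\le C\log n$. Since $\|y_i(k)\|$ is nonincreasing for $i\ge k$, we have $\|y_i(k)\|^2\le2G_b(k)/b$ for all $i\ge b$. Therefore
$$
\mathcal I_n(\widehat\tau,\tau)\le G_n(k)\le(1+2n/b)G_b(k)\le C\log^{11}n. \qquad ∎
$$

### C.4 Proof of Corollary 3.1

The operator $\Theta$ rotates the first Fourier plane through the angle $2\pi\alpha$. By (A.2),
$$
\|y_i(k)\|\asymp s_n\operatorname{dist}\{(i\wedge k)\alpha,\mathbb Z\}.
$$

Since $\alpha$ is a quadratic irrational, $\operatorname{dist}(k\alpha,\mathbb Z)\ge c/k$. Hence $G_b(k)\ge cs_n^2b/k^2$ for $k\le b/2$. Use (A.3) for $1\le|j|\le b^{1/3}$, and (3.1) for larger $|j|$. Every $j\ne0$ then satisfies
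$$
\mathcal I_W(\tau+j,\tau)\ge cs_n^2b^{1/3}-C/n .
$$
Under the first condition this eventually exceeds $100\log n$, and (3.4) gives exact recovery.

For the converse, Dirichlet's theorem supplies $1\le k\le n^{1/3}$ with $\operatorname{dist}(k\alpha,\mathbb Z)\le Cn^{-1/3}$. The upper bound in Lemma A.5 uses no lower bound on the jump. It gives $\mathcal I_n(\tau+k,\tau)\le Cs_n^2n^{1/3}=O(1)$, and (2.3) applies. ∎

## Appendix D Proofs for the fractional model

### D.1 Proof of Lemma A.6

*Frequencies.* Let $\nu$ be the measure on $(0,1]$ with $\nu((0,x])=x^{2-2H}$. For $l\ge1$, put
$$
J_l=(2^{-l},2^{1-l}],\qquad \nu_l=\nu(J_l)\asymp2^{-(2-2H)l}.
$$
By dominated convergence,
$$
k^{-2H}\int D_k\,d\nu\to c_H:=\int_0^\infty\frac{4\sin^2(x/2)}{x^2}\,d(x^{2-2H})\in(0,\infty). \tag{D.1}
$$
On $J_l$ we have $0\le D_k\le\pi^2(k\wedge2^l)^2$. Since $\int_1^2\sin^2(\lambda x/2)\,dx\ge c(\lambda\wedge1)^2$ for all $\lambda>0$, we also have
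$$
\int_{J_l}D_k\,d\nu\ge c\nu_l(k\wedge2^l)^2. \tag{D.2}
$$

We claim that there are points $\varphi_{l,1},\dots,\varphi_{l,l^2}\in J_l$ such that
$$
\Big|\frac{\nu_l}{l^2}\sum_{r=1}^{l^2}D_k(\varphi_{l,r})-\int_{J_l}D_k\,d\nu\Big|\le2\pi^2l^{-1/2}\nu_l(k\wedge2^l)^2,\qquad 1\le k\le8^l. \tag{D.3}
$$
Draw the points independently from $\nu$ conditioned on $J_l$. By Hoeffding's inequality, each of the $8^l$ inequalities fails with probability at most $2e^{-8l}$. Since $2\cdot8^le^{-8l}<1$, a valid choice exists. Fix one for each $l$.

*Operators.* Assign the pairs $(l,r)$, in lexicographic order, to the successive Fourier sine–cosine planes. Identify each plane with $\mathbb C$, and put $\kappa_l=2^{-2Hl}l^{-2}$. On plane $(l,r)$, let $Q$ be multiplication by $4^{-l}$ and let $\Theta$ be multiplication by
$$
\theta_{l,r}=\exp(-\kappa_l+\mathrm i\varphi_{l,r}).
$$
Let $v$ have a positive real coordinate $v_{l,r}$ on this plane, with
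$$
v_{l,r}^2=c_H^{-1}\nu_ll^{-2}(1-e^{-2\kappa_l}).
$$
On the constant functions put $Q=1$, $\Theta=0$ and $v=0$. Finally let $\delta=Q^{1/2}v$.

There are of order $l^3$ planes up to level $l$. This gives the eigenvalue bound of Assumption 3.3 and the smoothness of the curves. The operator $F(\omega)$ is injective because every $|\theta_{l,r}|<1$.

For $0\le a\le1$ and real $x$, the triangle inequality gives
$$
|1-ae^{\mathrm ix}|\ge\tfrac12|1-e^{\mathrm ix}| . \tag{D.4}
$$
Since $\kappa_l\le2^{-l}$, it follows that $|1-\theta_{l,r}|\asymp2^{-l}$. Moreover, $\sum_rv_{l,r}^2\le C4^{-l}l^{-2}$. Hence $g=Q^{-1/2}v$ and $w=(\mathrm{Id}-\Theta)^{-1}v$ both belong to $\mathcal H$. Because $\Omega=Q^{1/2}(\mathrm{Id}-\Theta)(\mathrm{Id}-\Theta)^*Q^{1/2}$, we have $\|\Omega^{-1/2}\delta\|=\|w\|<\infty$.

*Information.* Define
$$
S_l(k)=\frac{\nu_l}{c_Hl^2}\sum_{r=1}^{l^2}\Big|\frac{1-\theta_{l,r}^k}{1-\theta_{l,r}}\Big|^2,\qquad\text{so that}\qquad S_l(k)\le C\nu_l(k\wedge2^l)^2 . \tag{D.5}
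$$
Summing the geometric series over $k\le i\le m$ gives
$$
\Gamma_m(k)=\Gamma_{k-1}(k)+\sum_{l\ge1}S_l(k)\{1-e^{-2\kappa_l(m-k+1)}\}. \tag{D.6}
$$
By (A.2), $0\le\Gamma_{k-1}(k)\le4k\|w\|^2$.

(a) By (D.5), $\sum_lS_l(k)\le Ck^{2H}$, which gives the upper bound. For fixed $T$, the levels with $|l-\log_2k|>T$ contribute at most
$$
C\{2^{-2HT}+2^{-(2-2H)T}\}k^{2H}
$$
to $\sum_lS_l(k)$. The same bound holds for their contribution to $\int D_k\,d\nu$.

On the remaining levels, $k\kappa_l\to0$ because $H>1/2$. Thus
$$
\Big|\sum_{u<k}\theta_{l,r}^u-\sum_{u<k}e^{\mathrm iu\varphi_{l,r}}\Big|\le k^2\kappa_l=o(k).
$$
With (D.3), this gives $S_l(k)=c_H^{-1}\int_{J_l}D_k\,d\nu+o(k^{2H})$ on those levels. Use (D.1) and (D.6), and let $k\to\infty$ and then $T\to\infty$.

(b) By (D.6), the difference is at most $\sum_lS_l(k)e^{-\kappa_lm}$. For $2^l\le K$ we have $\kappa_l\ge c/(K^{2H}\log^2K)$. By (D.5), the levels with $2^l>K$ contribute at most $Ck^2K^{2H-2}$.

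(c) By (D.4), $|(1-\theta_{l,r}^k)/(1-\theta_{l,r})|^2\ge cD_k(\varphi_{l,r})$. Hence (D.2) and (D.3) give an $l_0$ such that
$$
S_l(k)\ge c\nu_l(k\wedge2^l)^2\qquad\text{for } l\ge l_0,\ k\le8^l .
$$
Let $K\ge2^{l_0}$, and take $l=\min\{\log_2K,\max(l_0,\lceil\log_2k\rceil)\}$. Then $k\le8^l$, $2^l\asymp k\wedge K$ and $\kappa_lm\ge c$. Keeping only this level in (D.6) proves the claim. ∎

### D.2 Proof of Theorem 3.3

Use the model of Lemma A.6. Condition (3.5) implies Assumption 3.3. Lemmas A.5 and A.6(a) give $\mathcal I_n(\tau+\lceil k_n\rceil,\tau)\le1+o(1)$, so (3.8) follows from (2.3).

For the other claims, fix a deterministic admissible window. Let $\ell^*(k)$ be the oracle's log-likelihood ratio of $k$ against $\tau$. Each of $\ell^\circ$ and $\ell^*$ has the form
$$
\ell(\tau+j)=Z(j)-\mathcal I(j)/2,
$$
where $\mathcal I(j)$ is $\mathcal I_W(\tau+j,\tau)$ or $\mathcal I_n(\tau+j,\tau)$, respectively. In both cases $Z$ is centered Gaussian, $Z(0)=0$, and
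$$
\operatorname{Var}Z(j)\le\mathcal I(j)\le s_n^2\Gamma_\infty(|j|),\qquad \operatorname{Var}\{Z(j)-Z(j')\}\le C\big(|j-j'|/k_n\big)^{2H}. \tag{D.7}
$$
We treat the two processes together.

*Local drift.* Fix $T$, and put $m=\lfloor b/\log n\rfloor$. By (3.5), $k_n\le s_n^{-2}=o(m)$ and $ms_n^2/\log^2n\to\infty$. Lemma A.6(b) with $K=xk_n$ gives
$$
\limsup_{n\to\infty}\max_{k\le Tk_n}s_n^2\{\Gamma_\infty(k)-\Gamma_m(k)\}\le CT^2x^{2H-2}.
$$
Letting $x\to\infty$ shows that the left side is zero. Since $m/b\to0$, (A.3) and $\mathcal I_W\le\mathcal I_n$ yield
$$
\max_{|j|\le Tk_n}\{s_n^2\Gamma_\infty(|j|)-\mathcal I(j)\}\to0. \tag{D.8}
$$
By Lemma A.6(a), $\mathcal I(j)-|j/k_n|^{2H}\to0$ uniformly in this range.

*Local noise.* Let $z_i$ be the sequence of standardized Fourier coefficients of $\zeta_i$. These coefficients are independent standard normal variables. Define $Z^\infty(0)=0$ and, for $j\in\mathbb Z$,
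$$
Z^\infty(j)-Z^\infty(j-1)=-s_n\sum_{u\ge0}\langle\Theta^uv,z_{\tau+j+u}\rangle .
$$
The series converges in mean square because $\Gamma_\infty(1)<\infty$. The increments of $Z^\infty$ over $k$ steps have variance $s_n^2\Gamma_\infty(k)$. Thus the finite-dimensional laws of $Z^\infty(\lfloor k_nt\rfloor)$ converge to those of $B_H$.

The moving-average equation gives $E\{Z^\infty(j)e_i\}=(\mathbf m_{\tau+j}-\mathbf m_\tau)_i$. It follows that $\operatorname{Cov}\{Z(j),Z^\infty(j)\}=\mathcal I(j)$. For $\ell^\circ$ this is a direct calculation. For $\ell^*$ it holds because $Z(j)=E\{Z^\infty(j)\mid e_1,\dots,e_n\}$. Therefore
$$
\operatorname{Var}\{Z(j)-Z^\infty(j)\}\le s_n^2\Gamma_\infty(|j|)-\mathcal I(j),
$$
and the right side tends to zero for $|j|\le Tk_n$ by (D.8).

Interpolate the processes linearly in $t=j/k_n$. They are tight by (D.7) and (F4). Hence $\ell^\circ$ and $\ell^*$ converge jointly, uniformly on compact intervals, to the same process $B_H(t)-|t|^{2H}/2$. In particular,
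$$
\max_{|j|\le Tk_n}|\ell^\circ(\tau+j)-\ell^*(\tau+j)|\to_P0. \tag{D.9}
$$

*Distant dates.* Let $K_n$ be the largest power of two with $K_n^{2H}\le b/\log^2n$. For large $n$ we have $K_n\le n\le K_n^3$. By (3.5), $s_n^2K_n^{2H}/\log n\to\infty$.

For $|j|\le b/2$, apply Lemma A.6(c) and (A.3) with $m=b$. The additive term in (A.3) is absorbed because $ns_n^2\to\infty$. For larger $|j|$, apply (3.1). For every candidate date we obtain
$$
\mathcal I(j)\ge cs_n^2(|j|\wedge K_n)^{2H}. \tag{D.10}
$$

Consider the event that $Z(j)>\mathcal I(j)/4$ for some $j$ in a given range. On the range $xk_n<|j|\le\min(2xk_n,K_n)$, it has probability at most $Cx^{-H}$, by (F4), (D.10) and Markov's inequality. On the range $|j|>K_n$, it has probability at most $n\exp(-cs_n^2K_n^{2H})=o(1)$. Sum over $x=T,2T,4T,\dots$. With probability at least $1-CT^{-H}-o(1)$,
$$
\ell(\tau+j)\le-\mathcal I(j)/4\qquad\text{for all candidates with }|j|>Tk_n. \tag{D.11}
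$$

*The posterior.* On the event (D.11),
$$
k_n^{-1}\sum_{|j|>Tk_n}e^{\ell(\tau+j)}\le C\int_{T-1}^\infty e^{-ct^{2H}}\,dt+o(1).
$$
By the local limit, $k_n^{-1}\sum_{|j|\le k_n}e^{\ell(\tau+j)}$ is bounded away from zero in probability. Combining these facts with (D.9), and letting $T\to\infty$, gives $\sum_k|\pi^\circ(k)-\pi^*(k)|\to_P0$. This holds for each of the at most two admissible windows, so (3.4) gives (3.7).

*The maximizer.* By (3.3) and (D.9), $\widehat\ell-\ell^*\to_P0$ uniformly over $|j|\le Tk_n$, whichever admissible window is selected. By (3.3), (D.10) and (D.11), $\widehat\ell(\tau+j)<0$ for all $|j|>Tk_n$ with probability at least $1-CT^{-H}-o(1)$. Thus $(\widehat\tau-\tau)/k_n$ is tight.

The limit process tends to $-\infty$ as $|t|\to\infty$, and it has a unique maximizer by (F5). The argmax continuous mapping theorem gives (3.6). ∎

### D.3 Proof of Theorem 3.4

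(a) The statistic $V_n(k)$ is the total sum of squares minus the within-segment sum of squares, both in the seminorm $\|\cdot\|_{A_n}$. Put
$$
J(k)=\frac1k\Big\|\sum_{i\le k}(X_i-\mu)\Big\|_{A_n}^2+\frac1{n-k}\Big\|\sum_{i>k}(X_i-\mu-\delta_n)\Big\|_{A_n}^2 .
$$
For $j>0$ this decomposition gives
$$
V_n(\tau+j)-V_n(\tau)=-js_n^2\langle A_n\delta,\delta\rangle-2s_n\Big\langle A_n\delta,\sum_{i=\tau+1}^{\tau+j}e_i\Big\rangle+J(\tau+j)-J(\tau).
$$
There is a symmetric formula for $j<0$.

The two sums in $J(\tau)$ are $O_P(\sqrt n)$. Over $|j|\le s_n^{-2}=o(n)$ they change by $O_P(s_n^{-1})=o_P(\sqrt n)$, by Doob's inequality for the partial sums of the $\zeta_i$. Hence $J(\tau+j)-J(\tau)=o_P(1)$ uniformly in this range.

By Donsker's theorem, the process indexed by $t=js_n^2\in[-1,1]$ therefore converges to
$$
Y(t)=2\langle\psi,\Omega\psi\rangle^{1/2}B_{1/2}(t)-\langle\psi,\delta\rangle|t| .
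$$
Here $\langle\psi,\Omega\psi\rangle>0$, because $\Omega$ is injective. For $x<1$, the limit superior in (a) is thus at most
$$
P\Big\{\max_{|t|\le x}Y(t)=\max_{|t|\le1}Y(t)\Big\}.
$$
As $x\downarrow0$, this tends to $P\{\max_{|t|\le1}Y(t)=0\}=0$. A union bound covers finitely many scans.

(b) We may assume $h_n\ne0$. The projected errors are real and one-dependent. Their spectral density $f$ therefore satisfies
$$
f(\omega)=f(0)\cos^2(\omega/2)+f(\pi)\sin^2(\omega/2)\ge f(0)\cos^2(\omega/2),\qquad f(0)=\langle h_n,\Omega h_n\rangle>0 .
$$
Thus their covariance dominates that of $f(0)^{1/2}(\varepsilon_i+\varepsilon_{i-1})/2$, where $\varepsilon$ is standard white noise.

The indicator of an interval of even length $k$ can be written as $x_i+x_{i-1}$, where $x$ is the indicator of $k/2$ alternate points. As in Section C.2, the information between two dates $k$ apart in the projected series is therefore at most
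$$
2ks_n^2\langle h_n,\delta\rangle^2/f(0)\le2ks_n^2\|\Omega^{-1/2}\delta\|^2 .
$$
Take $k=2\lceil s_n^{-2}\rceil$ and apply (2.3) to the projected series.

(c) By (A.2) and the upper bound in Lemma A.5, $\mathcal I_n(k,k')\le4ns_n^2\|w\|^2=O(1)$ for all dates $k,k'$. Apply (2.3) to the two endpoints of $\mathcal K_n$. ∎

## References

Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* 2.

Aston, J. A. D. and Kirch, C. (2012). Detecting and estimating changes in dependent functional data. *J. Multivariate Anal.* 109.

Aue, A., Gabrys, R., Horváth, L. and Kokoszka, P. (2009). Estimation of a change-point in the mean function of functional data. *J. Multivariate Anal.* 100.

Aue, A., Rice, G. and Sönmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. *J. R. Stat. Soc. B* 80.

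Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Bücher, A. and Decker, C. (2026). Simultaneous change-point inference for high-dimensional functional time series. arXiv:2609.05077.

Chan, N. H., Ng, W. L., Yau, C. Y. and Yu, H. (2021). Optimal change-point estimation in time series. *Ann. Statist.* 49.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *J. R. Stat. Soc. B* 74.

Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. *J. Econometrics* 14.

Grenander, U. and Rosenblatt, M. (1957). *Statistical Analysis of Stationary Time Series*. Wiley.

Horváth, L. and Kokoszka, P. (1997). The effect of long-range dependence on change-point estimators. *J. Statist. Plann. Inference* 64.

Horváth, L. and Kokoszka, P. (2012). *Inference for Functional Data with Applications*. Springer.

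Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Keshavarz, H., Scott, C. and Nguyen, X. (2018). Optimal change point detection in Gaussian processes. *J. Statist. Plann. Inference* 193.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.

Kirch, C., Ranošová, H. and Wendler, M. (2026). Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.

Kuan, C.-M. and Hsu, C.-C. (1998). Change-point estimation of fractionally integrated processes. *J. Time Series Anal.* 19.

Kutta, T., Dette, H. and Wang, S. (2025). Multiscale change point detection for functional time series. arXiv:2511.06870.

Perron, P. and Zhu, X. (2005). Structural breaks with deterministic and stochastic trends. *J. Econometrics* 129.

Reed, I. S., Mallett, J. D. and Brennan, L. E. (1974). Rapid convergence rate in adaptive arrays. *IEEE Trans. Aerosp. Electron. Syst.* 10.

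Ritov, Y. (1990). Asymptotic efficient estimation of the change point with unknown distributions. *Ann. Statist.* 18.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Shiohama, T., Taniguchi, M. and Puri, M. L. (2003). Asymptotic estimation theory of change-point problems for time series regression models and its applications. *IMS Lecture Notes Monogr. Ser.* 41.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51.

Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. *Ann. Statist.* 40.

Zhao, P. and Feng, L. (2026). Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976.
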